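# Playing against nature with many stocks: periodic closures are almost always optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermon, Conrad, Gomes and Selman showed that worst-case management of one renewable stock with a fixed harvesting cost leads to periodic closures, and proposed extending the theory to several stocks. We prove that periodicity survives for any number of interacting stocks, with freely chosen harvest levels. If growth is strongly concave and the manager is sufficiently patient, then for almost every discount factor and fixed cost, every optimal trajectory converges to one of finitely many cycles and follows its closures exactly after a bounded time. The growth function need not be generic. The same cycles govern the closures under small noise, measurement error and a long rolling horizon.

We also show where this structure ends. If growth is only monotone and concave, every sequence of two kinds of seasons can be uniquely optimal, throughout an open set of parameters. Under the hypotheses of our theorem, two stocks already produce arbitrarily long cycles and uncountably many exceptional costs.

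## 1 Introduction

Renewable resources rarely consist of a single stock. A fish population is spread over areas linked by migration, some of which may be protected, and a harvest in one area affects later harvests in all of them. When opening a season is costly, the manager must decide both when to harvest and how much to take. A basic question is whether the best plan repeats itself, so that it can be published as a regulation.

For one stock, Ermon et al. [5] treat this problem as a game against nature. In the tradition of Scarf [18] and Reed [16], they use $K$-concavity to prove that it is optimal to wait until the stock exceeds a threshold $s$ and then cut it to a level $S$. For the Pacific halibut this gives periodic closures. They note that a practical scheme would rotate among areas, and they leave the multidimensional case open.

With one stock, periodicity holds because every harvest resets the state to $S$. The multidimensional inventory theory of $(\sigma,S)$ policies [8, 11, 12] also centres on reaching a common target. With interacting stocks there may be no reset, since a stock that is protected or below its target carries information from one harvest to the next. Turnpike theorems [2, 17] describe long-run behaviour in any dimension, but they need a concave problem, which the fixed cost destroys. Even concave problems can have chaotic solutions [1, 15].

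Typical periodicity is known in ergodic optimization, where the objective is perturbed within an infinite-dimensional function space [3, 9, 10]. A discounted problem on the circle has been treated under a twist condition [14], and there are almost-everywhere results for families of piecewise contractions [6, 7]. These works do not cover a continuous decision that is optimized jointly with a discrete one. Theorem 2 below shows that such a decision can destroy typical periodicity.

In this paper we fix the biological model and vary only the discount factor $\alpha$ and the fixed cost $K$. Our main result, Theorem 1, gives periodicity for all $\alpha$ near one outside a set of Hausdorff dimension zero, and for each such $\alpha$, for all $K$ outside another such set. The proof first shows that optimal harvests are determined, up to an exponentially small error, by the nearby opening dates. For this we use the Lyapunov function of [2, 17]. We then show that aperiodicity forces ties between optimal plans, and that few parameters admit ties. Bounding the dimension of exceptional parameters by counting itineraries follows [6], although our count must allow for positive entropy.

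## 2 MDP Formulation

There are $d$ stocks. Inequalities between vectors are coordinatewise, $[u,v]$ denotes a box, and $|\cdot|$ is the Euclidean norm.

In year $t$ the manager observes $x_t\in[0,m]\subset\mathbb R^d$ and selects an *opening* $J_t$ from a family $\mathcal J$ of subsets of $\{1,\dots,d\}$. This family contains $\emptyset$, a closure, and at least one other set. The manager then selects an escapement $z_t$ with
$$0\le z_t\le x_t,\qquad z_{t,i}=x_{t,i}\quad(i\notin J_t).\tag{1}$$
Nature selects $w_t\in W$, and $x_{t+1}=f(z_t,w_t)\in[0,m]$. The sequence $(J_t)$ is the *calendar*.

**Assumption 1.** For each $z$, some scenario minimizes all coordinates of $f(z,\cdot)$ at once. The components of $F(z)=\min_w f(z,w)$ are continuous, nondecreasing, concave, and positive at $z=0$.

**Assumption 2.** $F$ is $C^2$ on $[0,m]$, and the Hessian of $\sum_iF_i$ is negative definite there. The Jacobian satisfies $F'(z)\ge A$ entrywise, for a fixed nonnegative matrix $A$ whose sufficiently large powers are all positive.

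Positivity at zero holds if stocks are measured from a protected floor that they regrow beyond. For example, give each area the Beverton–Holt growth of [5], with a shock in a compact positive interval, and redistribute the fish by a primitive migration matrix. Both assumptions hold above any such floor.

We take $X=[F(0)/2,m]$ as the state space, and fix $\gamma\in(0,1)$ with $F(0)\ge(1-\gamma)m$. Concavity gives
$$F'(z)z\le F(z)-F(0)\le\gamma F(z).\tag{2}$$

### 2.1 Resource Economics

The yearly profit is
$$p\cdot(x_t-z_t)-Kc(J_t),$$
discounted by $\alpha\in(0,1)$. The net prices $p_i$ are positive. The function $c:\mathcal J\to[0,\infty)$ is injective, with $c(\emptyset)=0$. This includes a single joint set-up cost, and almost every choice of additive set-up costs for separate areas.

Let $K^*$ be the supremum of the costs at which some plan earns a positive lower long-run average profit under $F$. We fix $\bar K<K^*$ and consider $K\in[0,\bar K]$.

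A stock-dependent revenue $\sum_i(R_i(x_i)-R_i(z_i))$, with each $R_i$ strictly increasing, becomes linear in the coordinates $R_i(x_i)$. It is therefore covered whenever $R\circ F\circ R^{-1}$ satisfies our assumptions.

## 3 Main Results

Both assumptions hold throughout this section. Constants $C$ may change from line to line. In Sections 3.1 and 3.2 they depend only on the model and $\bar K$, and not on $\alpha$.

### 3.1 Minimax Dynamic Programming

Let $V(x)$ be the optimal discounted profit under $F$. It solves
$$V(x)=\max_{J,z}\{p\cdot(x-z)-Kc(J)+\alpha V(F(z))\},\tag{3}$$
and depends continuously on $(\alpha,K)$ in the supremum norm. Let $U(x;\omega)$ be the largest discounted revenue, before fixed costs, under the calendar $\omega$. Induction on the horizon and passage to the limit show that $U(\cdot;\omega)$ is concave.

A plan can be described by its calendar and its fractions $\beta_{t,i}=z_{t,i}/x_{t,i}$. In this form it is feasible from every initial stock.

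**Lemma 1.** *For fixed fractions, discounted revenue is a nondecreasing $C^1$ function of the initial stock, with gradient bounded by $C$. Hence $V$ and all $U(\cdot;\omega)$ are nondecreasing and $C$-Lipschitz on $X$.*

*Proof.* The one-year Jacobian $M_t=F'(z_t)\operatorname{diag}(\beta_t)$ is nonnegative, and $M_tx_t\le\gamma x_{t+1}$ by (2). The coordinates of $x_0$ are bounded away from zero, so the entries of $M_{t-1}\cdots M_0$ are at most $C\gamma^t$. The series of revenue gradients thus converges uniformly. Taking suprema over plans gives the second claim. $\square$

By monotonicity, $\min_wV(f(z,w))=V(F(z))$, so $V$ is also the value of the game against nature.

An *optimal path* is a sequence $(x_t,z_t,J_t)$ with $x_t\in X$, indexed by $t\ge t_0$ or by $\mathbb Z$, that satisfies $x_{t+1}=F(z_t)$ and attains the maximum in (3) every year. Its calendar and quotas $x_t-z_t$ guarantee the value against every behaviour of nature, since by induction the true stock is at least the planned one.

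### 3.2 Preliminaries on Shadow Prices

**Lemma 2.** *There is $\alpha_1<1$ such that, for $\alpha\in(\alpha_1,1)$, every optimal path admits vectors $\lambda_t$ and $\mu_t=\alpha F'(z_t)^{\mathsf T}\lambda_{t+1}$ satisfying:*

*(a) $\lambda_{t,i}=\max(p_i,\mu_{t,i})$ for $i\in J_t$, and $\lambda_{t,i}=\mu_{t,i}$ otherwise;*

*(b) $x_{t,i}\lambda_{t,i}=p_i(x_{t,i}-z_{t,i})+z_{t,i}\mu_{t,i}$;*

*(c) $1/C\le\lambda_{t,i}\le C$.*

*Proof.* Let $\Phi_t(x)$ be the discounted revenue from stock $x$ in year $t$ when the fractions of the path are used, and put $\lambda_t=\nabla\Phi_t(x_t)\ge0$. The chain rule gives (b), and Lemma 1 gives the upper bound in (c).

The escapement $z_t$ maximizes $p\cdot(x_t-z)+\alpha\Phi_{t+1}(F(z))$ subject to (1). For $i\in J_t$, it follows that $z_{t,i}=x_{t,i}$ if $\mu_{t,i}>p_i$, and $z_{t,i}=0$ if $\mu_{t,i}<p_i$. Together with (b), this proves (a).

Next we bound the length of closures. By Lemma 1, $V$ varies over $X$ by at most a constant $C_0$. The lower Abel limit of a bounded sequence is at least its lower Cesàro limit. Since $\bar K<K^*$, there is therefore $v_0>0$ with $(1-\alpha)V\ge v_0$ on $X$, for all $K\le\bar K$ and all $\alpha$ near one.

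Fix an integer $G>2C_0/v_0$, and require also that $\alpha^G\ge1/2$. If an optimal path from $x$ began with $G$ closures, then $V(x)\le\alpha^GV(x)+C_0$. This would give
$$C_0\ge(1-\alpha^G)V(x)\ge Gv_0/2,$$
a contradiction.

Choose $k_0$ so that $A^k$ is positive for $k\ge k_0$. For every $t$ there is $k\in[k_0,k_0+G)$ with $J_{t+k}\ne\emptyset$. By (a), some coordinate of $\lambda_{t+k}$ is at least $\min_ip_i$, and $\lambda_t\ge(A^{\mathsf T}/2)^k\lambda_{t+k}$. This proves the lower bound in (c). $\square$

The next lemma shows that the calendar locally determines the continuous decisions.

**Lemma 3.** *There is $\tau\in[\alpha_1,1)$ with the following property. Consider two optimal paths for the same $\alpha\in(\tau,1)$ and possibly different costs in $[0,\bar K]$. If their calendars agree on $[s-n,s+n]$, then*
$$|x_s-x'_s|+|z_s-z'_s|\le C\tau^n.$$

*Proof.* We may take $s=0$ and $n\ge1$. Let $\Delta$ denote an unprimed quantity minus the primed one, and define
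$$e_t=|\Delta z_t|,\qquad \Lambda_t=\Delta\lambda_t\cdot\Delta x_t,\qquad \ell_t=x_t\cdot(\Delta\lambda_t)^++x'_t\cdot(-\Delta\lambda_t)^+.$$
These quantities are bounded. Moreover $|\Delta\lambda_t|\le C\ell_t$ and $|\Delta x_t|\le Ce_{t-1}$, so
$$|\Lambda_t|\le C(\ell_t^2+e_{t-1}^2).\tag{4}$$

Let $|t|\le n$. The openings agree, so Lemma 2(a) gives $\lambda'_{t,i}\ge\mu'_{t,i}$ always, and $\lambda'_{t,i}\ge p_i$ whenever $x_{t,i}>z_{t,i}$. Comparing with (b), and then exchanging the paths, we get
$$x_{t,i}\Delta\lambda_{t,i}\le z_{t,i}\Delta\mu_{t,i},\qquad -x'_{t,i}\Delta\lambda_{t,i}\le-z'_{t,i}\Delta\mu_{t,i}.\tag{5}$$

Adding these inequalities gives $\Lambda_t\le\Delta\mu_t\cdot\Delta z_t$. By concavity,
$$F'(z'_t)\Delta z_t\ge\Delta x_{t+1},\qquad F'(z_t)\Delta z_t=\Delta x_{t+1}-r,\quad r\ge0.$$
Assumption 2 gives $\sum_ir_i\ge e_t^2/C$. With Lemma 2(c), we obtain a constant $\kappa>0$ such that
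$$\kappa e_t^2\le\alpha\Lambda_{t+1}-\Lambda_t.\tag{6}$$

Since $F'$ is Lipschitz, $\Delta\mu_t$ is within $Ce_t$ of both $\alpha F'(z_t)^{\mathsf T}\Delta\lambda_{t+1}$ and $\alpha F'(z'_t)^{\mathsf T}\Delta\lambda_{t+1}$. Take positive parts in (5), sum over $i$, and apply (2). This gives $\ell_t\le\gamma\ell_{t+1}+Ce_t$. By convexity of the square,
$$\ell_t^2\le\gamma\ell_{t+1}^2+Ce_t^2.\tag{7}$$

Let $(1+\gamma)/2\le\rho\le\alpha$, and put
$$S=\sum_{|t|\le n}\rho^{|t|}e_t^2,\qquad S'=\sum_{|t|\le n}\rho^{|t|}\ell_t^2.$$
The following constants do not depend on $\rho$. Summing (7) gives $S'\le(\gamma/\rho)S'+CS+C\rho^n$. As $\gamma/\rho\le2\gamma/(1+\gamma)<1$, we have $S'\le C(S+\rho^n)$.

Now multiply (6) by $\rho^{|t|}$ and sum. The two boundary terms are at most $C\rho^n$. For $-n<t\le n$, the coefficient of $\Lambda_t$ satisfies
$$\big|\alpha\rho^{|t-1|}-\rho^{|t|}\big|\le2(1-\rho)\rho^{|t|}.$$
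By (4) and the bound on $S'$,
$$\kappa S\le C(1-\rho)S+C\rho^n.$$
Fix $\rho\ge\alpha_1$ so close to one that $C(1-\rho)\le\kappa/2$. Then $S\le C\rho^n$, so $e_0+e_{-1}\le C\rho^{n/2}$. The lemma holds with $\tau=\sqrt\rho$. $\square$

### 3.3 Preliminaries on Forks

A *subshift* is a nonempty closed shift-invariant set $Z\subset\mathcal J^{\mathbb Z}$. If $P(n)$ is its number of words of length $n$, its entropy is $h=\lim n^{-1}\log P(n)$. We use two standard facts [20]. A subshift supports a stationary process with entropy rate $h$. The entropy rate of a stationary process equals the conditional entropy of one symbol given the entire past.

**Definition 1.** *A fork of $Z$ is a pair $\omega,\omega'\in Z$ that agree at all negative times and differ at time $0$. Its $n$-window is the triple of words*
$$\big(\omega_{[-n,0)},\ \omega_{[0,n)},\ \omega'_{[0,n)}\big).$$
*A nonempty set of forks is abundant if it has at least $e^{3hn-o(n)}$ distinct $n$-windows.*

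**Lemma 4.** *Suppose $Z$ has a fork, and its set of forks is a countable union of Borel sets. Then one of these sets is abundant.*

*Proof.* If $h=0$, any nonempty set is abundant. Otherwise draw $\omega$ from a stationary process on $Z$ with entropy rate $h$. Obtain $\omega'$ by keeping the past and independently resampling the future from its conditional law. Both sequences lie in $Z$ almost surely.

Since $h>0$, they differ at time $0$ with positive probability. One of the given sets therefore has probability $q>0$. Let $N_n$ be its number of $n$-windows, and let $Y_n$ be the random triple of words in Definition 1.

The first word has entropy at least $nh$. Given the whole past, the other two have joint entropy $2nh$. Hence $H(Y_n)\ge3nh$. Conditioning on membership in the chosen set gives
$$3nh\le H(Y_n)\le\log2+q\log N_n+3(1-q)\log P(n).$$
Thus $\log N_n\ge3nh-o(n)$. $\square$

**Lemma 5.** *For each $\theta\in\Theta\subset\mathbb R$, let $\mathcal F_\theta$ be an abundant set of forks of a subshift $Z_\theta$. Suppose there are constants $M,C$ and $\vartheta\in(0,1)$ such that, for every $n$ and every $n$-window, the parameters $\theta$ for which it occurs in $\mathcal F_\theta$ lie in $M$ intervals of length $C\vartheta^n$. Then $\Theta$ has Hausdorff dimension zero.*

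*Proof.* Fix $\eta>0$. Attach the following data to each $\theta$:

- the integer $j$ with $j\eta\le h(Z_\theta)<(j+1)\eta$;
- a length $L$ at which $Z_\theta$ has at most $e^{L(j+1)\eta}$ words, and the list of these words;
- an integer $n_0$ such that $\mathcal F_\theta$ has at least $e^{3n(j-1)\eta}$ distinct $n$-windows for all $n\ge n_0$.

These data divide $\Theta$ into countably many pieces. Within one piece, every word is a prefix of a concatenation of words from the common list. The whole piece therefore uses at most $C'e^{3n(j+1)\eta}$ distinct $n$-windows.

Take $n\ge n_0$ and parameters in this piece at mutual distances greater than $C\vartheta^n$. Each window is used by at most $M$ of them. By double counting, there are at most $MC'e^{6\eta n}$ such parameters. The piece can thus be covered by that many intervals of length $2C\vartheta^n$, and its dimension is at most $6\eta/\log(1/\vartheta)$. The same bound holds for the countable union. Let $\eta\to0$. $\square$

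To each fork we associate the difference of discounted set-up costs,
$$B(s)=\sum_{t\ge0}\big(c(\omega_t)-c(\omega'_t)\big)s^t.$$
Let $D$ be the set of $\alpha\in(0,1)$ for which some subshift has an abundant set of forks with $B(\alpha)=0$. This set depends only on $c$. We bound it by controlling zeros of power series, as in the study of Bernoulli convolutions [19].

**Lemma 6.** *$D$ has Hausdorff dimension zero.*

*Proof.* It suffices to treat $D\cap(0,a]$ for $a<1$. Fix $a<r<r'<1$. An $n$-window determines the polynomial $B_n$ formed by the first $n$ terms of $B$. If $B(\alpha)=0$ and $\alpha\le a$, then $|B_n(\alpha)|\le Ca^n$.

These polynomials are uniformly bounded on $|s|\le r'$. Since $c$ is injective, $|B_n(0)|$ is uniformly bounded away from zero. By Jensen's formula, the zeros $s_1,\dots,s_k$ of $B_n$ in $|s|\le r$, counted with multiplicity, number at most a constant $M\ge1$.

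The quotient $Q(s)=B_n(s)/\prod_j(s-s_j)$ satisfies $|Q|\le C_1$ on $|s|\le r'$ by the maximum principle, and $|Q(0)|\ge|B_n(0)|$. Harnack's inequality for $\log(C_1/|Q|)$ on $|s|<r$ bounds $|Q|$ uniformly away from zero on $|s|\le a$.

Hence $\prod_j|\alpha-s_j|\le Ca^n$. For large $n$, this puts $\alpha$ within $Ca^{n/M}$ of one of the zeros. Small $n$ are absorbed into the constant, and Lemma 5 applies. $\square$

### 3.4 On the Optimality of Periodic Closures

A *cycle* is a periodic optimal path indexed by $\mathbb Z$. Its time shifts also count as cycles. An *$\varepsilon$-optimal play* is a sequence $(x_t,z_t,J_t)$ with $x_t\in X$ that obeys (1), satisfies $|x_{t+1}-F(z_t)|\le\varepsilon$, and comes within $\varepsilon$ of the maximum in (3) every year.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\bar K<K^*$. There are $\tau<1$ and a set $D$ of Hausdorff dimension zero with the following property. For every $\alpha\in(\tau,1)\setminus D$, and every $K\in[0,\bar K]$ outside a closed set $E_\alpha$ of Hausdorff dimension zero, there are only finitely many cycles, and there exist $T$ and $\varepsilon>0$ such that:*

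1. *Every optimal path starting in year $0$, from any stock in $X$, follows the calendar of one cycle from year $T$ on. Its stocks and escapements converge geometrically to that cycle.*
2. *Only finitely many calendars are optimal as the initial stock ranges over $X$, and $V$ is the maximum of finitely many concave functions.*
3. *Every $\varepsilon$-optimal play on years $0,\dots,N$, with $N\le\infty$, follows the calendar of one cycle in years $T,\dots,N-T$.*

*These conclusions hold on a relatively open subset of $(\tau,1)\times[0,\bar K]$ of full Lebesgue measure.*

*Proof.* Take $\tau$ from Lemma 3 and $D$ from Lemma 6. Let $Z_{\alpha,K}$ be the set of calendars of optimal paths indexed by $\mathbb Z$. By compactness and continuity of $V$, it is a subshift. Let $E_\alpha$ be the set of $K$ for which it has a fork.

*Step 1: a window gives an approximate equation for $K$.* Fix $\alpha\in(\tau,1)$. Constants may now depend on $\alpha$. Suppose a fork $(\omega,\omega')$ at cost $K$ and a fork $(\tilde\omega,\tilde\omega')$ at cost $\tilde K$ have the same $n$-window. Put $k=\lfloor n/2\rfloor$.

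The four calendars agree on $[-2k+1,-1]$. By Lemma 3, the stocks in year $-k$ of four corresponding optimal paths lie within $C\tau^k$ of a common $x\in X$. Read all calendars from year $-k$ on. Optimality and Lemma 1 give
$$V_K(x)=U(x;\omega)-K\sum_{t\ge-k}\alpha^{t+k}c(\omega_t)+O(\tau^k),$$
and the same identity with $\omega'$. Subtracting,
$$K\alpha^kB(\alpha)=U(x;\omega)-U(x;\omega')+O(\tau^k).$$

The second fork satisfies the corresponding identity. The calendars $\omega$ and $\tilde\omega$ agree on $[-k,n)$, so $U(x;\omega)-U(x;\tilde\omega)=O(\alpha^{k+n})$, and likewise for the primed calendars. Also $B(\alpha)-\tilde B(\alpha)=O(\alpha^n)$. Therefore
$$|K-\tilde K|\,|B(\alpha)|\le C\big((\tau/\alpha)^k+\alpha^n\big)\le C\vartheta^n\tag{8}$$
for some $\vartheta<1$.

*Step 2: few costs admit a fork.* Let $\alpha\notin D$ and $K\in E_\alpha$. Every fork satisfies either $B(\alpha)=0$ or $|B(\alpha)|\ge1/j$ for some integer $j\ge1$. By Lemma 4, one of these classes is abundant. It is not the class $B(\alpha)=0$, because $\alpha\notin D$.

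For fixed $j$, (8) and Lemma 5 show that the costs at which class $j$ is abundant form a set of dimension zero. Their union over $j$ contains $E_\alpha$.

*Step 3: without forks, calendars become periodic.* Suppose $Z=Z_{\alpha,K}$ has no fork. By compactness there is $L$ such that, in $Z$, any $L$ consecutive symbols determine the next one. The number of words of length $n$ is then constant for $n\ge L$. Hence $Z$ is finite and its elements are periodic.

Letting $n\to\infty$ in Lemma 3 shows that each element of $Z$ is the calendar of exactly one optimal path indexed by $\mathbb Z$. By uniqueness, that path is periodic. These paths are the cycles.

We claim that there are $T>L$ and $\varepsilon>0$ such that, in any $\varepsilon$-optimal play, each word of length $L+1$ starting in $[T,N-T]$ is a word of $Z$. Otherwise take counterexamples with $T\to\infty$ and $\varepsilon\to0$, and shift the offending word to time $0$. A subsequence converges to an optimal path indexed by $\mathbb Z$ whose calendar contains a word not in $Z$. This contradicts the definition of $Z$.

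Since $L$ symbols determine the next, the claim proves part 3 and the calendar assertion of part 1. Lemma 3, with $n=s-T$, bounds the distance to the cycle in year $s\ge T$ by $C\tau^{s-T}$.

An optimal calendar is thus determined by a cycle and its first $T$ symbols, so there are finitely many. The value $V$ is the maximum over them of the concave functions $U(\cdot;\omega)-K\sum_{t\ge0}\alpha^tc(\omega_t)$. This proves part 2.

*Step 4: openness.* Suppose $Z_{\alpha,K}$ has no fork. Optimal paths for sufficiently close parameters are $\varepsilon$-optimal plays for $(\alpha,K)$. In their subshifts, $L$ symbols again determine the next, so there is no fork. The set of parameters with a fork is therefore relatively closed. By Step 2 and Fubini's theorem, it has measure zero. $\square$

## 4 Consistency and Complexity

Part 3 of Theorem 1 says that sufficiently accurate methods recover an optimal cycle of openings exactly. Fix parameters at which the theorem holds. Each of the following produces $\varepsilon$-optimal plays.

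- **Finite and rolling horizons.** With $n$ years remaining, the value function is within $O(\alpha^n)$ of $V$. Under worst-case growth, a finite-horizon optimum is therefore periodic apart from bounded initial and final stretches. A sufficiently long rolling horizon gives an eventually periodic calendar.
- **Small disturbances.** Replace $f$ by any growth function with values in $X$ and within $\eta$ of $F$. It need not be concave or have a worst scenario. Both the minimax and the expected-value Bellman operators move $V$ by $O(\eta)$, so their fixed points are within $O(\eta/(1-\alpha))$ of $V$. For small $\eta$, policies attaining the maximum in either Bellman equation settle on the calendar of a cycle, whatever the disturbances.
- **Measurement error.** By Lemma 1, the manager may use the opening and fractions that are optimal for a sufficiently accurate estimate of the stock.

Under monotonicity and concavity alone, which are the growth hypotheses of [5], optimal calendars can be arbitrarily complex. The construction uses the idea of chaotic dynamic linear programs [15].

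**Theorem 2.** *For every $a\in(0,1)$ there are a piecewise linear model satisfying Assumption 1, two openings $J',J''$, and an open interval around $a$ with the following property. For every $\alpha$ in that interval and every $K\in(4/3,5/3)$, each sequence in $\{J',J''\}^{\mathbb N}$ is the unique optimal calendar from some initial stock. These costs are below $K^*$.*

*Proof.* Choose $L$ with $a^L<1/12$. Put $M=9/a$ and $\psi(v)=\min(3v,3-3v,1)$. Use stocks labelled $0,1,\dots,L,e,r$, a single scenario, and
$$F_0=1,\qquad F_j=1+z_{j-1}\quad(1\le j\le L),\qquad F_e=1+z_0,$$
$$F_r=b+Mz_0+3Mz_L-M\big(z_0-\psi(z_L-L)\big)^+,$$
where $b$ makes $F_r(0)=2$. All components are nondecreasing and concave. Truncate them at a constant too large to bind on the paths below.

The openings are $\emptyset$, $J'=\{0,r\}$ and $J''=\{0,r,e\}$, with $c=0,1,2$. All prices are $1$, except $p_0=aM+3a^{L+1}M-3>0$.

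Choose $y_{-1},\dots,y_{-L}\in[0,1]$. Start stock $0$ at $1$, stock $j$ at $j+y_{-j}$, stock $e$ at $1+y_{-1}$, and stock $r$ at $2$. Let $y_t\in[0,1]$ be the escapement of stock $0$. In year $t$, stock $j$ then equals $j+y_{t-j}$ and stock $e$ equals $1+y_{t-1}$.

Stocks $e$ and $r$ do not affect growth, so they are taken completely when open. Stock $r$ is always at least $2$, so $K^*\ge2$ and a closure is strictly worse than $J'$ with $y_t=1$. The opening $J''$ beats $J'$ if $1+y_{t-1}>K$, and loses if $1+y_{t-1}<K$. Up to a constant, the objective becomes
$$\sum_{t\ge0}\alpha^t\Big[ky_t-\alpha M\big(y_t-\psi(y_{t-L})\big)^++\alpha(1+y_t-K)^+\Big],$$
where $k=\alpha M+3\alpha^{L+1}M-p_0$. For $\alpha$ near $a$ we have $2<k<4$, $\alpha M>8$ and $\alpha^L<1/12$.

Let $y^*_t=\psi(y^*_{t-L})$, with the same initial values. For a different sequence $y$, put $u_t=y_t-\psi(y_{t-L})$ and $E=\sum_{t\ge0}\alpha^t|u_t|>0$. Since $\psi$ is $3$-Lipschitz,
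$$\sum_{t\ge0}\alpha^t|y_t-y^*_t-u_t|\le E\sum_{j\ge1}(3\alpha^L)^j\le E/3.$$
Also $ku-\alpha Mu^+\le-k|u|$. The objective of $y$ minus that of $y^*$ is therefore at most
$$-kE+kE/3+4E/3<0.$$
Thus $y^*$ is the unique optimum.

Finally, $\psi$ maps each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. By nested intervals, the $L$ initial values can be chosen so that $y^*$ visits these two intervals in any prescribed order. Since $1/3<K-1<2/3$, this prescribes the calendar. $\square$

## 5 Case Study: a Fishery with a Marine Reserve

We close with a stylized fishery that satisfies both assumptions. It shows that the exceptional costs in Theorem 1 cannot be removed.

### 5.1 Management Problem Formulation

Area 1 may be fished at unit price and set-up cost $K$. Area 2 is a reserve, and the fish redistribute evenly each year. Take $m=(1,1)$, $w\in[1,8/7]$, and
$$f_1(z,w)=f_2(z,w)=w\big(g(z_1)+g(z_2)\big),\qquad g(s)=\frac14+\frac s4-\frac{s^2}{16}.$$

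After one year the stock is $(y,y)$ with $y\in I=[1/2,1]$. Write $v(y)=V(y,y)$. Under fixed fractions and worst-case growth, the yearly map has slope at most $1/2$, so $v$ is nondecreasing and $2$-Lipschitz. A unit left in area 1 is thus worth at most $\alpha/2$, and each opening takes that area down to its floor.

A closure and an opening therefore act by the increasing contractions
$$T_0(y)=2g(y),\qquad T_1(y)=\tfrac14+g(y).$$
Their images are separated:
$$\max_IT_1=\tfrac{11}{16}<\tfrac{23}{32}=\min_IT_0.\tag{9}$$
Opening in alternate years shows that $K^*\ge23/32$. We may take $\bar K=11/16$.

### 5.2 Optimal Policy

The optimal calendars below are codings of circle rotations, which are familiar from threshold dynamics [4, 13]. Braces denote fractional parts.

**Theorem 3.** *For every $\alpha,\nu\in(0,1)$ there are a cost $K$, a phase $\phi$ and an initial stock whose unique optimal calendar opens exactly in the years with $\{\phi+t\nu\}\ge1-\nu$. Distinct irrational $\nu>1/2$ give distinct costs in $(0,11/16]$.*

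*Proof.* The advantage of opening is
$$\Gamma_K(y)=y-K+\alpha\big(v(T_1y)-v(T_0y)\big).$$
Its slope is at least $1-\alpha$, so it is strictly increasing. For $s\in I$ we have $\Gamma_0(s)\ge s/2>0$ and $\Gamma_s(s)\le0$. By continuity in $K$, each $s\in I$ is the opening threshold for some $K\in(0,s]$.

For $\phi\in[0,1)$, let $\omega_t(\phi)$ indicate whether $\{\phi+t\nu\}\ge1-\nu$. Define
$$y(\phi)=\lim_{n\to\infty}T_{\omega_{-1}(\phi)}\circ\cdots\circ T_{\omega_{-n}(\phi)}(1).$$
Then $y(\{\phi+\nu\})=T_{\omega_0(\phi)}(y(\phi))$. By (9), $y(\phi)$ determines the entire past of $\omega(\phi)$.

Let $\phi<\phi'$. We have $\omega_{-1}(\phi)=1$ exactly when $\phi<\nu$. If the two symbols at time $-1$ differ, (9) gives $y(\phi)<y(\phi')$. If they agree, then $\{\phi-\nu\}<\{\phi'-\nu\}$ and the argument repeats. Thus $y$ is nondecreasing, with equal values only for identical pasts.

For irrational $\nu$, distinct phases have distinct pasts, and we put $s=y(1-\nu)$. For rational $\nu$, the function $y$ takes finitely many values and the past determines $\omega_0$. We then choose $s$ strictly between the values with $\omega_0=0$ and those with $\omega_0=1$.

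Choose a cost with threshold $s$, and a phase whose orbit avoids $1-\nu$. From $y(\phi)$, each decision $\omega_t(\phi)$ is strictly optimal.

If $\nu>1/2$ is irrational, then $\omega_{-1}(1-\nu)=1$, so $K\le s\le11/16$. The cost determines $s$, which determines a past in which openings have frequency $\nu$. The costs are therefore distinct. $\square$

Rational frequencies give cycles of arbitrarily large period in this one model. Irrational frequencies show that $E_\alpha$ is uncountable for every $\alpha$.

## 6 Conclusions

We have shown that periodic closures do not depend on the reset available to a single stock. With strongly concave growth and a patient manager, they are optimal for almost all economic parameters in every dimension, and they withstand small modelling errors. Monotonicity and concavity alone do not suffice, and the exceptional costs can be uncountable.

Our result is qualitative. We have not bounded the periods, computed $\tau$ for the halibut, or checked that its fitted stock-dependent costs meet our assumptions. Uncertainty without a worst scenario, and measurement error, are covered only when small. Explicit bounds on the required patience and on cycle lengths are natural next steps.

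## References

[1] M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. *J. Economic Theory* 40, 1986.

[2] D. Cass and K. Shell. The structure and stability of competitive dynamical systems. *J. Economic Theory* 12, 1976.

[3] G. Contreras. Ground states are generically a periodic orbit. *Inventiones Math.* 205, 2016.

[4] C. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *JMLR* 20, 2019.

[5] S. Ermon, J. Conrad, C. Gomes and B. Selman. Playing games against nature: optimal policies for renewable resource allocation. *UAI*, 2010. arXiv:1203.3478.

[6] J. P. Gaivão. Hausdorff dimension of the exceptional set of interval piecewise affine contractions. arXiv:2211.14140.

[7] J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

[8] G. Gallego and S. Sethi. K-convexity in $\mathbb R^n$. *J. Optimization Theory and Applications* 127, 2005.

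[9] R. Gao, W. Shen and R. Zhang. Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949.

[10] Z. Hao, I. Koval and Z. Li. Prevalence of the periodicity of maximizing measures. arXiv:2611.34744.

[11] E. Johnson. Optimality and computation of $(\sigma,S)$ policies in the multi-item infinite horizon inventory problem. *Management Science* 13, 1967.

[12] D. Kalin. On the optimality of $(\sigma,S)$ policies. *Mathematics of Operations Research* 5, 1980.

[13] J. Keener. Chaotic behavior in piecewise continuous difference equations. *Trans. AMS* 261, 1980.

[14] A. Lopes and E. Oliveira. On the thin boundary of the fat attractor. arXiv:1402.7313.

[15] K. Nishimura and M. Yano. Chaotic solutions in dynamic linear programming. *Chaos, Solitons & Fractals* 7, 1996.

[16] W. Reed. A stochastic model for the economic management of a renewable animal resource. *Mathematical Biosciences* 22, 1974.

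[17] R. T. Rockafellar. Saddle points of Hamiltonian systems in convex Lagrange problems having a nonzero discount rate. *J. Economic Theory* 12, 1976.

[18] H. Scarf. The optimality of $(S,s)$ policies in the dynamic inventory problem. In *Mathematical Methods in the Social Sciences*, Stanford University Press, 1960.

[19] B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Annals of Mathematics* 142, 1995.

[20] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.
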